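# Safe Policy Improvement under Partial Adoption: Nearly Tight Rates and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision Points RL (DPRL; Sharma et al., 2024) turns logged trajectories into a list of overrides of the behavior policy, chosen among the $C$ state-action pairs seen at least $N$ times. With values scaled to $[0,1]$ and effective horizon $H$, its safety bound is about $H/\sqrt N$. Ordinary tabular planning attains $\sqrt{H/N}$, so this bound looks loose. However, DPRL's design protects against more: its list is meant to be safe whichever subset of it a practitioner adopts. We determine the price of this property for deterministic, stationary lists in finite discounted MDPs. We ask for safety from every state under every partial adoption, together with small regret against the best list of frequently seen, truly advantageous actions. Up to a logarithmic factor, the minimax error is

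$$\min\Big\{1,\ H/\sqrt N,\ \sqrt{HC/N}\Big\}.$$

DPRL's rate is therefore optimal when $C\ge H$ and can be beaten when $C\ll H$. Yet unless NP = RP, no polynomial-time algorithm lowers the exponent of $H$, even at the cost of an arbitrary polynomial in $C$. With a known model, the same problem is solvable in polynomial time.

## 1 Introduction

Safe policy improvement uses logged data to propose changes to a behavior policy without making it much worse. DPRL (Sharma et al., 2024) proposes a change only where an action has been seen often and has nonnegative estimated advantage. Elsewhere it defers to the behavior policy. The output is a list that a clinician can review. Its stated loss is at most $H\sqrt{\log(C/\delta)/N}$, which is attractive because the number of decision pairs enters only through a logarithm.

How far can this be improved? Safety alone is trivial, since the empty list loses nothing. If we also ask for improvement, and every pair is well covered, model-based planning saves a factor of $\sqrt H$. That comparison overlooks what happens during review. A clinician may accept some entries and reject others, and even an optimal policy can be harmful when it is only partly followed. DPRL's analysis bounds the advantage of each entry separately, so it applies to every sublist. With exact advantages, DPRL's filter is in fact both necessary and sufficient for safety from every state under every partial adoption (Proposition 1).

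We ask how accurately one can learn the best list that passes the exact filter while keeping this protection. The difficulty is that two overrides can each be useful and nearly harmless, yet be harmful when they alone are adopted. The data may reveal this conflict long before they reveal which of the two has negative advantage. The learner must then choose one, and many such choices together are hard both statistically and computationally.

Our contributions, all for deterministic stationary lists in finite MDPs, are as follows. (i) We prove a lower bound of order $\min\{1,H/\sqrt N,\sqrt{HC/N}\}$ for every algorithm. When $C\gtrsim N/H$, it holds even if safety is required only at the start state. (ii) We match it up to a logarithmic factor, without knowledge of the behavior policy and without dependence on the number of states. (iii) We show that a polynomial-time algorithm with error $\mathrm{poly}(C)\,H^{1-\alpha}/\sqrt N$, for any $\alpha>0$, would imply NP = RP.

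## 2 Related Work

**Safe Policy Improvement.** Laroche et al. (2019) use count thresholds with a known baseline, and Scholl et al. (2022) study advantage constraints for related methods. Sharma et al. (2024) combine a threshold, an advantage filter and deferral. The guarantees in these papers are stated for the fully adopted policy. For that objective, the minimax horizon dependence of tabular learning is known with a generative model (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020) and offline (Li et al., 2024). We show that partial adoption changes the rate.

**Partial Adherence.** The closest model is that of Grand-Clément and Pauphilet (2022). They show that partly following a recommendation can be worse than ignoring it, and they optimize the return at a given adherence level in a known MDP. We instead learn from data, optimize the fully adopted value, and constrain the worst partial adoption.

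**Computational Hardness.** Several optimization problems on tabular MDPs are NP-hard. Examples are constrained planning over deterministic stationary policies (Feinberg, 2000), robust baseline regret (Ghavamzadeh et al., 2016), and the optimization step of OLIVE (Dann et al., 2018). These results concern particular formulations. Ours excludes every efficient method from attaining a statistical rate. Kane et al. (2022) prove such a gap for linear function approximation. We borrow their device of running the learner on a simulator that does not contain the satisfying assignment.

## 3 Background

Consider a finite MDP with start state $s_0$, rewards in $[0,1]$ and discount $\gamma\in(0,1)$. Action sets may depend on the state. Write $\lambda=1-\gamma$ and $H=1/\lambda$, and normalize values:

$$V^\pi(s)=\lambda\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^tR_t\in[0,1],\qquad \rho(\pi)=V^\pi(s_0).$$

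All errors are thus in units of $V_{\max}=H$. The behavior policy $\pi_b$ is stationary, with values $V^b,Q^b$ and advantage $A^b=Q^b-V^b$.

The dataset consists of $n$ independent behavior trajectories from $s_0$. Each ends in a terminal state, which is absorbing, has no decisions, and pays a constant recorded reward forever. The expected length before termination is at most a given $T\ge1$. Let $n(s,a)$ be the number of trajectories containing $(s,a)$. For an integer threshold $N\le n$, written $N_\wedge$ by Sharma et al., define

$$X=\{(s,a):n(s,a)\ge N\},\qquad C=|X|,\qquad \iota=\log(2nT/\delta).$$

A *list* $\pi$ is a set of state-action pairs with at most one pair per state. As a policy, it takes the listed action at listed states and defers to $\pi_b$ elsewhere. Its *adoption loss*, over all states or at the start state, is

$$L(\pi)=\max_{\sigma\subseteq\pi}\max_s\,[V^b(s)-V^\sigma(s)],\qquad L_0(\pi)=\max_{\sigma\subseteq\pi}\,[\rho(\pi_b)-\rho(\sigma)].$$

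Choosing whether to follow or defer is itself a finite discounted MDP. Hence no randomized or history-dependent pattern of adherence does worse than the worst sublist.

**Proposition 1 (The Advantage Filter).** *Let $\tau\ge0$. If $A^b\ge-\tau$ on every entry of $\pi$, then $L(\pi)\le H\tau$. Moreover, $L(\pi)=0$ if and only if $A^b\ge0$ on every entry.*

Let $\rho^+$ be the largest value of a list contained in $\{(s,a)\in X:A^b(s,a)\ge0\}$. This is DPRL's target, with true advantages in place of estimates and with deferral allowed everywhere. By Proposition 1, it is also the best value of any list in $X$ with zero adoption loss. Given the model and $\pi_b$, one computes it by deleting the other overrides and solving an MDP. We measure a learned list by

$$\mathrm{Reg}(\pi)=\rho^+-\rho(\pi),\qquad \mathrm{Err}=\max\{L,\mathrm{Reg}\},\qquad \mathrm{Err}_0=\max\{L_0,\mathrm{Reg}\}.$$

Note that $\mathrm{Err}_0\le\mathrm{Err}\le1$. Algorithms may be randomized and may output any list. The letters $c,c_0,c_1$ denote positive absolute constants.

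## 4 Challenges with Partial Adoption

**Illustrative Example.** Both lower bounds use one gadget. In these constructions we subtract $1/2$ from all rewards, which changes no difference of values. There are two terminal states, with rewards $\pm1/2$. An action *exits with value $v$* if it has reward $0$ and moves to the positive terminal state with probability $1/2+v/\gamma$, and to the negative one otherwise. Its action value is $v$.

Fix $H\ge10$, a toll $\eta\in(0,1/20]$, and $\theta=2\eta/H\le1/100$. The gadget has a hidden parameter $x\in\{-1,0,1\}$ and states $u_\ell,z_\ell$ for $\ell=\pm1$. The behavior policy is uniform at each state.

| State | Action | Effect |
|---|---|---|
| $u_\ell$ | ENTER | reward $-\eta$, move to $z_\ell$ |
| $u_\ell$ | LEAVE | exit with value $1/8$ |
| $u_\ell$ | DROP | exit with value $-1/8+\theta/2-3\theta\ell x$ |
| $z_\ell$ | COLLECT | reward $1/2$, move to $u_\ell$ |
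| $z_\ell$ | SWITCH | reward $-1/2$, move to $u_{-\ell}$ |

A list *opens* $u_\ell$ if it contains $(u_\ell,\text{ENTER})$. It has a *conflict* if it opens both sides. Put

$$\Delta=\frac{\gamma/2-\eta}{1+\gamma}\in\Big[\frac15,\frac14\Big],\qquad g=\Delta-\frac18\ge\frac3{40}.$$

**Lemma 2 (Gadget).** *The behavior values are $V^b(u_\ell)=-\theta\ell x$ and $V^b(z_\ell)=0$. In addition:*

1. *For $x=\pm1$, the list $\{(u_x,\mathrm{ENTER}),(z_x,\mathrm{COLLECT}),(u_{-x},\mathrm{LEAVE})\}$ has strictly positive advantages. Its value is $\Delta$ at $u_x$ and $1/8$ at $u_{-x}$.*
2. *Every list has value at most $\Delta$ at $u_\ell$, and at most $1/8$ if it does not open $u_\ell$.*
3. *If $\sigma$ consists of the two ENTER entries, then $V^b(u_\ell)-V^\sigma(u_\ell)\ge\eta/4$ for both $\ell$.*
4. *Only DROP depends on $x$. Between any two values of $x$, one DROP outcome has KL divergence at most $200\theta^2$.*

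An unconstrained planner opens both sides and collects on both. A user who adopts just the two ENTER entries never leaves the gadget and pays the toll forever. A safe list can therefore open only one side. The harm from a conflict is of order $\eta$, but identifying $x$ takes about $\theta^{-2}\asymp H^2/\eta^2$ observations.

## 5 Method

Both algorithms cut trajectories at their visits to a set $Z$ of nonterminal states containing $s_0$. A *segment* runs from one visit to the next, or forever if there is no next visit. Either algorithm returns the empty list if it lacks the samples it needs.

**Filtered Planning.** This is DPRL with a tolerance and sample splitting. Set $m=\lceil N/16\rceil$ and $\tau=c_1\sqrt{\iota/N}$.

1. Assign trajectories to two halves by independent fair coins. A pair is a *candidate* if at least $N/4$ first-half trajectories contain it.
2. For each candidate, estimate $Q^b(s,a)$ and $V^b(s)$ from their first $m$ first-visit returns in the first half. Let $F$ contain the candidates with estimated advantage at least $-2\tau$. If $F$ is empty, return it.
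3. Let $Z$ consist of $s_0$ and the states in $F$. The options at $s\in Z$ are DEFER and the actions allowed by $F$. Represent an action by the first $m$ second-half segments from $s$ that begin with it. Represent DEFER by the first $m$ second-half segments from $s$.
4. Solve this empirical semi-MDP by linear programming and return its greedy list.

**List Search.** The second algorithm tests whole lists. Set $m=\lfloor N/(2H)\rfloor$ and $\varepsilon=\sqrt{3(C+1)\iota/m}$. Return the empty list if $C=0$ or $m=0$.

1. Draw independent lengths $G_1,\dots,G_m$ with $\Pr[G_i=j]=\lambda\gamma^{j-1}$ for $j\ge1$.
2. Consider every list $\sigma\subseteq X$ and every state $s$ that equals $s_0$ or appears in $X$. Let $Z$ consist of $s_0$, $s$ and the states of $\sigma$. Build $m$ rollouts from $s$, of lengths $G_1,\dots,G_m$, by repeatedly appending the next unused segment from the current state. At listed states, use only segments that begin with the listed action. Let $\hat V^\sigma(s)$ be the average of the rollouts' last rewards.
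3. Let $\hat L(\pi)=\max_{\sigma\subseteq\pi}\max_s[\hat V^\emptyset(s)-\hat V^\sigma(s)]$, with $s$ ranging over the states in step 2. Return a list $\pi\subseteq X$ that maximizes $\hat V^\pi(s_0)$ subject to $\hat L(\pi)\le2\varepsilon$.

Building rollouts from logged pieces follows Fonteneau et al. (2013) and Wang et al. (2020).

## 6 Analysis

Full proofs are in Appendix A.

**Theorem 3 (Upper Bounds).** *In the setting of Section 3, each of the following holds with probability at least $1-\delta$.*

*(a) Filtered planning, which takes polynomial time, has $\mathrm{Err}\le cH\sqrt{\iota/N}$.*

*(b) List search, which takes $2^{O(C)}$ times polynomial time, has $\mathrm{Err}\le c\sqrt{HC\iota/N}$.*

**Proof sketch.** Part (a) combines Proposition 1 with the absorbing-state argument of Agarwal et al. (2020). For (b), $N$ segments per pair supply about $N/H$ independent rollouts of any one list, and we take a union bound over lists.

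**Theorem 4 (Statistical Lower Bound).** *Let $H\ge10$, $N\ge100$ and $\bar C\ge12$. There are a sample size $n=O(N^2)$ and a family of MDPs with at most $\bar C$ state-action pairs, at most three actions per state and $T=4$, such that every algorithm has, on some member,*

$$\mathrm{Err}\ \ge\ c\min\Big\{1,\ \frac H{\sqrt N},\ \sqrt{\frac{H\bar C}N}\Big\}$$

*with probability at least $1/4$. If $\bar C\ge10^4\lceil N/H\rceil$, the same holds for $\mathrm{Err}_0$. Both claims hold even if the algorithm is given $\pi_b$ and the rewards.*

**Proof sketch.** We use $k\asymp\bar C$ gadgets with $\theta\lesssim1/\sqrt N$, so that their hidden signs remain uncertain. One action leaves the start state at rate $1/H$, with a bias toward the correct side of each gadget. It yields only about $N/(Hk)$ observations per gadget. A conflict costs order $\eta$, and choosing one side everywhere costs order $\sqrt{Hk/N}$. The use of a slow exit to amplify errors is standard (Azar et al., 2013).

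**Discussion.** Since $C$ is observed, one can run whichever algorithm has the smaller bound. Theorems 3 and 4 then match up to $O(\sqrt\iota)$, and $\iota=O(\log(N/\delta))$ on the hard instances. The count threshold needed for a small error $\epsilon$ is therefore

$$N=\tilde\Theta\big(H\min\{H,C\}/\epsilon^2\big).$$

In particular, no guarantee of the form $H^{1-\alpha}\,\mathrm{polylog}(C,n)/\sqrt N$ is possible, even for $\mathrm{Err}_0$. To see this, take a large integer $H$, with $N=H^2$ and $\bar C=10^4H$.

When decision pairs are few, list search beats DPRL's rate by a factor of about $\sqrt{H/C}$. The next theorem shows that its guarantee is out of reach for efficient algorithms.

**Theorem 5 (Computational Lower Bound).** *Fix $\alpha>0$ and an integer $p\ge1$. Suppose a randomized algorithm runs in time polynomial in $|\mathcal S|$, $H$ and the size of the dataset, and with probability at least $2/3$ returns a list with*

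$$\mathrm{Err}_0\le p\,(C\log 2n)^p\,\frac{H^{1-\alpha}}{\sqrt N}$$

*on every instance with at most four actions per state, $T=4$ and $N\ge(|\mathcal S|H)^p$. Then $\mathrm{NP}=\mathrm{RP}$. This holds even if the algorithm is given $\pi_b$ and the rewards.*

**Proof sketch.** Each variable of a 3-CNF formula gets a gadget. Safety forbids opening both literals of a variable, and small regret forces an open literal in each clause. A satisfying assignment is planted through the hidden signs, so weakly that the dataset can be simulated without knowing it.

**Comparison to baselines.** Theorem 3(a) has DPRL's dependence on $H$ and $N$, and adds a regret bound. Its logarithm is $\iota$ rather than $\log(C/\delta)$ because $X$ is random and we take union bounds over a fixed superset. Our proofs do not rely on the theorems of Sharma et al.

In our hard instances, every pair has $N$ samples with high probability. The planner of Li et al. (2020) then finds a policy within $\tilde O(\sqrt{H/N})$ of optimal from every state. That policy has small regret and small loss when adopted in full. The larger error in Theorem 4 and the hardness in Theorem 5 are thus caused by partial adoption.

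## 7 Limitations and Discussion

Our lower bounds concern safety under partial adoption together with regret. They do not say that DPRL's full-adoption inequality is tight on its own. They also use advantages too small to detect reliably, so a margin assumption could permit better rates.

We treat deterministic stationary lists, which are the form of output DPRL produces. We make no claim about randomized recommendations or recommenders with memory. For safety at the start state alone, we determine the statistical rate only when $C\gtrsim N/H$. The computational result is a worst-case statement, with $H$ a large polynomial in $C$.

## 8 Conclusion and Future Work

For lists that must survive partial adoption, the linear horizon factor in DPRL's bound is essentially forced. Lowering its exponent requires polynomial dependence on the number of decision pairs and, unless NP = RP, superpolynomial computation. It remains open whether randomization or a little memory in the recommender removes these barriers.

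## Appendix A: Proofs

We use Hoeffding's inequality, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Chernoff bound $\Pr[B\le\mathbb EB/2]\le e^{-\mathbb EB/8}$ for binomial $B$. We also use the chain rule for two MDPs with the same rewards and behavior policy. The KL divergence between their datasets is the sum over pairs of the expected number of visits times the divergence of one transition.

### A.1 Proof of Proposition 1

Deferral has mean advantage zero. The performance difference lemma (Kakade and Langford, 2002) therefore gives

$$V^\sigma(s)-V^b(s)=\mathbb E^\sigma_s\sum_{t:\ S_t\text{ listed in }\sigma}\gamma^tA^b(S_t,\sigma(S_t)).$$

If all listed advantages are at least $-\tau$, this is at least $-H\tau$. Conversely, if an entry $(s,a)$ has negative advantage, the sublist $\{(s,a)\}$ makes it negative at $s$. ∎

### A.2 Proof of Lemma 2

We check the Bellman equation for the stated behavior values. At $z_\ell$, the two rewards cancel, and so do the two successor values. At $u_\ell$, since $\lambda\eta=\theta/2$, the average action value is

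$$\tfrac13\big(-\tfrac\theta2+\tfrac18-\tfrac18+\tfrac\theta2-3\theta\ell x\big)=-\theta\ell x.$$

*Part 1.* The three advantages are $\theta/2$, $\lambda/2-\gamma\theta$ and $1/8-\theta$. They are positive because $\theta\le\lambda/10$. Alternating ENTER and COLLECT has value $\lambda(-\eta+\gamma/2)/(1-\gamma^2)=\Delta$.

*Part 2.* The values $\Delta$ at $u_\ell$ and $\lambda/2+\gamma\Delta$ at $z_\ell$ solve the Bellman optimality equation, which gives the first bound. If $u_\ell$ is not opened, LEAVE gives $1/8$, DROP gives a negative value, and deferral gives at most $(\Delta+7\theta/2)/3<1/8$.

*Part 3.* Under $\sigma$ the process never exits, and its expected rewards alternate between $-\eta$ and $0$. Thus $V^\sigma(u_\ell)=-\eta/(1+\gamma)$. The loss is at least $\eta/2-\theta\ge\eta/4$.

*Part 4.* DROP reaches the positive terminal state with probability in $[1/3,1/2]$. Changing $x$ moves this probability by at most $6\theta/\gamma\le20\theta/3$. For Bernoulli laws, $\mathrm{KL}(q\|q')\le(q-q')^2/(q'(1-q'))$, which is at most $200\theta^2$. ∎

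The behavior policy spends two steps in the gadget in expectation when started at $u_\ell$. This gives $T=4$ in both constructions below.

### A.3 Proof of Theorem 3

**A fixed superset.** Let $\nu(s,a)$ be the probability that a trajectory contains $(s,a)$, so that $\sum\nu(s,a)\le T$. Define

$$X_0=\{(s,a):\nu(s,a)\ge\delta/(2n^2T)\},\qquad K=|X_0|.$$

Then $K\le2n^2T^2/\delta$, so $K+1\le e^{2\iota}$. The probability that some pair outside $X_0$ appears in two trajectories is at most $\frac{n^2}2\sum_{(s,a)\notin X_0}\nu(s,a)^2\le\delta/4$. We count this event as a failure in both parts.

**Stacks.** Fix $Z$. By the strong Markov property, the data can be generated as follows. Independently for each $s\in Z$, draw an infinite i.i.d. stack of behavior segments from $s$, and read the next one at each visit. The segments in a stack that begin with $a$ are i.i.d., with the law of taking $a$ and then deferring until the next visit to $Z$. If $(s,a)$ occurs $j$ times in the data, the first $j$ of these segments are observed. We analyze estimates computed from the infinite stacks. They agree with the algorithm's estimates whenever it has enough segments.

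**Part (a).** We may assume $N\ge c_0\iota$ for a large $c_0$, since otherwise the claimed bound exceeds $1$.

*Splitting.* Given the data, a pair with $n(s,a)\ge N/4$ has at least a quarter of its trajectories in each half, except with probability $2e^{-N/32}$. A union bound over $X_0$ costs at most $\delta/4$. Outside the failure events, every pair in $X$ is a candidate. Also, every candidate lies in $X_0$ and appears in at least $m$ trajectories of each half.

*Filtering.* Extend the first half to an infinite sequence of trajectories. The successive first-visit returns of a fixed pair or state are i.i.d. in $[0,1]$, with mean $Q^b$ or $V^b$. For large $c_1$, all estimates are therefore within $\tau$, except with probability $4Ke^{-2m\tau^2}\le\delta/4$. Then $F$ contains every pair of $X$ with $A^b\ge0$, and $A^b\ge-4\tau$ on $F$. Proposition 1 gives $L\le4H\tau$. If $F$ is empty, the regret is zero.

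*Planning.* Condition on the coins and the first half, with $\emptyset\ne F\subseteq X_0$. Let $v\in[0,1]^Z$. A segment of length $j$ ending at $s'$ has backup

$$\lambda\sum_{t<j}\gamma^tR_t+\gamma^jv(s')\in[0,1],$$

where the last term is zero if $j=\infty$. Let $B_ov(s)$ and $\hat B_ov(s)$ be its true and empirical means for option $o$. Let $W$ be the fixed point of $\max_o\hat B_o$.

For $s\in Z$ and $h\in[0,1]$, let $W^{s,h}$ be the fixed point when coordinate $s$ is held at $h$. It is independent of the stack at $s$. Contraction gives $\|W^{s,h}-W^{s,h'}\|_\infty\le|h-h'|$, and uniqueness gives $W^{s,W(s)}=W$.

Apply Hoeffding's inequality, at accuracy $\tau$, to $\hat B_oW^{s,h}(s)$ for all $s,o$ and all $h\in\{0,1/N,\dots,1\}$. The failure probability is at most $2(2K+1)(N+1)e^{-2m\tau^2}\le\delta/4$. Rounding $W(s)$ to the grid gives

$$|\hat B_oW(s)-B_oW(s)|\le\tau+2/N\le2\tau\qquad\text{for all }s,o.$$

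So $W$ has residual at most $2\tau$ under both the true optimality operator and the true operator of the greedy list $\hat\pi$. Both are $\gamma$-contractions. Hence

$$\rho^+\le\max_{\pi\subseteq F}\rho(\pi)\le W(s_0)+2H\tau\le\rho(\hat\pi)+4H\tau.$$

The four failure events have total probability at most $\delta$.

**Part (b).** If $C=0$, the error is zero. If $C\ge1$ and $N<c_0H\iota$, the bound is trivial. So assume $N\ge c_0H\iota$, which gives $m\ge N/(4H)$.

The rollouts for one estimate use at most $\sum_iG_i$ segments, and

$$\Pr\Big[\sum_iG_i>N\Big]=\Pr[\mathrm{Bin}(N,\lambda)<m]\le e^{-N/(8H)}\le\delta/4.$$

Every sequence of segments that the algorithm reads has at least $N$ observed entries. Outside this event, all estimates can therefore be computed.

Fix a list $\sigma\subseteq X_0$ of size $j$, and a state $s$ that equals $s_0$ or appears in $X_0$. With infinite stacks, the last rewards of the rollouts are i.i.d. in $[0,1]$, with mean $\sum_t\lambda\gamma^t\,\mathbb E_s^\sigma R_t=V^\sigma(s)$. Their average errs by more than $\sqrt{3(j+1)\iota/m}$ with probability at most $2e^{-6(j+1)\iota}$. For each $j$ there are at most $(K+1)^{j+1}\le e^{2(j+1)\iota}$ choices of $(\sigma,s)$. The total failure probability is at most $2\sum_{j\ge1}e^{-4j\iota}\le\delta/4$.

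Outside the failure events, $X\subseteq X_0$ and every estimate is within $\varepsilon$. At an unlisted state, $V^b-V^\sigma$ is a nonnegative combination of its values at listed states, with total weight at most one. The maximum defining $L(\pi)$ can thus be restricted to the states the algorithm examines, and $|\hat L-L|\le2\varepsilon$.

By Proposition 1, a list attaining $\rho^+$ is feasible. The output therefore has $\mathrm{Reg}\le2\varepsilon$ and $L\le4\varepsilon$. ∎

### A.4 Proof of Theorem 4

**Construction.** Set $\eta=\min\{1/20,\ H/(800\sqrt N)\}$, so that $\theta\le1/(400\sqrt N)$. We use two choices of parameters:

- **Case I**, for $\mathrm{Err}$: $k=\min\{\lfloor(\bar C-2)/10\rfloor,N\}$ and $\kappa=\min\{\frac12,\frac1{48}\sqrt{kH/N}\}$.
- **Case II**, for $\mathrm{Err}_0$: $k=\lceil768N/H\rceil$ and $\kappa=1$.

For $x\in\{\pm1\}^k$, take $k$ gadgets with parameters $x_i$ and states $u_{i,\ell},z_{i,\ell}$. The start state has two actions:

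- SPREAD has reward $0$ and moves to a uniformly random $u_{i,\ell}$.
- WAIT has reward $1/2$. It stays at $s_0$ with probability $\gamma$ and moves to $u_{i,\ell}$ with probability $\lambda(1+\kappa\ell x_i)/(2k)$.

The behavior policy waits with probability $\beta=1/(2k)$. There are $10k+2\le\bar C$ pairs, and $k\le77N$ in both cases.

Let $n=48kN$. Each pair appears in a trajectory with probability at least $1/(24k)$. Hence all pairs belong to $X$, except with probability $(10k+2)e^{-N/4}<1/100$. Call this event *coverage*.

**Regret.** By Lemma 2, $Q^b(s_0,\text{SPREAD})=0$. The value $q=Q^b(s_0,\text{WAIT})$ satisfies

$$q=\lambda/2+\gamma^2\beta q-\gamma\lambda\kappa\theta.$$

So $q>0$, and WAIT has advantage $(1-\beta)q>0$.

For a list $\pi$, let $e_{i,\ell}\in\{0,1\}$ indicate that it opens $u_{i,\ell}$. Define

$$w(\pi)=\frac18+g\sum_{i,\ell}\frac{1+\kappa\ell x_i}{2k}e_{i,\ell},\qquad f(w)=\frac{1/2+\gamma w}{1+\gamma}.$$

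We claim that $\rho(\pi)\le f(w(\pi))$. By Lemma 2(2),

$$Q^\pi(s_0,\text{SPREAD})\le\tfrac14\le f(w(\pi)),\qquad Q^\pi(s_0,\text{WAIT})\le(1-\gamma^2)f(w(\pi))+\gamma^2\rho(\pi).$$

If the claim failed, both action values would be below $\rho(\pi)$. This is impossible, because $\rho(\pi)$ is a convex combination of them.

The list consisting of WAIT and the lists of Lemma 2(1) has positive advantages. Its value is $f(w^*)$, where $w^*=1/8+g(1+\kappa)/2$. Under coverage, $\rho^+\ge f(w^*)$.

Gadget $i$ contributes

$$\frac gk\Big[\frac{1+\kappa}2(1-e_{i,x_i})-\frac{1-\kappa}2e_{i,-x_i}\Big]$$

to $w^*-w(\pi)$. Call it *missed* if $e_{i,x_i}=0$. A missed gadget contributes at least $g\kappa/k$. Any other gadget contributes zero if it has no conflict or if $\kappa=1$. Since $\gamma g/(1+\gamma)\ge1/30$, coverage implies

$$\mathrm{Reg}(\pi)\ge\frac\kappa{30}\cdot\frac{\#\text{missed}}k\qquad\text{if }\pi\text{ has no conflict or }\kappa=1.\tag{1}$$

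**Information.** We show that flipping one sign $x_i$ changes the law of the data by at most $1/4$ in total variation.

A trajectory enters gadget $i$ with probability $1/k$ and takes DROP at most once. By Lemma 2(4), the DROP outcomes contribute at most $48N\cdot200\theta^2\le1/16$ to the KL divergence. The expected number of WAIT actions in the dataset is at most $n\beta/(1-\beta)\le48N$.

In Case I, one WAIT contributes

$$\frac{\lambda\kappa}k\log\frac{1+\kappa}{1-\kappa}\le\frac{3\lambda\kappa^2}k.$$

All WAIT actions together contribute at most $1/16$. The total is at most $1/8$, and Pinsker's inequality gives the claim.

In Case II, first change only DROP, which costs at most $\sqrt{1/32}$ in total variation. Then change WAIT. The last two datasets can be coupled to agree unless some WAIT moves into gadget $i$, which has probability at most $48N\lambda/k\le1/16$. The sum is less than $1/4$.

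**Conclusion.** We apply Assouad's argument (Tsybakov, 2009). Draw $x$ uniformly. From the output list, set $y_i=+1$ if $e_{i,+1}=1$, and $y_i=-1$ otherwise. The total variation bound gives $\Pr[y_i\ne x_i]\ge3/8$ for each $i$. The fraction of wrong coordinates is therefore at least $1/8$ with probability at least $(3/8-1/8)/(7/8)=2/7$.

For some fixed $x$, this event and coverage hold together with probability at least $2/7-1/100>1/4$. Suppose they do. Every wrong coordinate is either missed or in conflict.

*Case I.* A conflict gives $L\ge\eta/4$ by Lemma 2(3). Without one, (1) gives $\mathrm{Reg}\ge\kappa/240$. Since $k\ge\min\{\bar C/21,N\}$, the bound follows.

*Case II.* If at least $k/16$ gadgets are missed, (1) gives $\mathrm{Reg}\ge1/480$. Otherwise at least $k/16$ gadgets have conflicts. Let $\sigma$ contain just their ENTER entries. It agrees with $\pi_b$ until a gadget is reached. It then loses at least $\eta/4$ in a conflicted gadget and nothing in the others. The first action is SPREAD with probability at least $1/2$, so

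$$L_0\ge\gamma\cdot\frac12\cdot\frac1{16}\cdot\frac\eta4\ge\frac\eta{150}.$$

Either way, $\mathrm{Err}_0\ge c\min\{1,H/\sqrt N\}$. ∎

### A.5 Proof of Theorem 5

**Construction.** Take a 3-CNF formula with $k$ variables and $J\ge1$ clauses, and put $M=k+J$. We may assume that $M$ exceeds any fixed constant. Fix an integer $d\ge(p+2)/\alpha$, and set

$$H=10M^d,\qquad N=(4MH)^{p+1},\qquad n=48MN.$$

Let $\eta$ be the largest power of $1/2$ that is at most $H/(1400\sqrt{MN})$. Then $\eta\le1/20$.

For $x\in\{-1,0,1\}^k$, the MDP $\mathcal M_x$ has one gadget per variable, with parameter $x_i$. The state $u_{i,\ell}$ represents the literal "variable $i$ equals $\ell$". We add two kinds of state:

- Each clause $j$ has a state $b_j$ with four actions, chosen uniformly by the behavior policy. Three have reward $0$ and move to the states of its literals. The fourth exits with value $-1/8$.
- The start state has one action, with reward $0$. It moves to each $u_{i,\ell}$ with probability $1/(4k)$ and to each $b_j$ with probability $1/(2J)$.

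There are at most $4M$ states and $10M$ pairs, so the assumed guarantee applies. Its error bound is $O(M^{-2}\log^pM)\cdot H/\sqrt N$, whereas $\eta/(9M)=\Omega(M^{-3/2})\cdot H/\sqrt N$. For large $M$, the algorithm thus achieves

$$\mathrm{Err}_0<\frac\eta{9M}\tag{2}$$

with probability at least $2/3$.

Each pair appears in a trajectory with probability at least $1/(24M)$. So all pairs belong to $X$, except with probability $10Me^{-N/4}<1/100$.

**Decoding.** Suppose that $x\in\{\pm1\}^k$ satisfies the formula and that the data come from $\mathcal M_x$. Assume that (2) holds and that all pairs belong to $X$.

A conflict in any gadget would give, by Lemma 2(3),

$$L_0\ge\gamma\cdot\frac1{2k}\cdot\frac\eta4\ge\frac\eta{9M}.$$

So the output $\pi$ has no conflict. By Lemma 2(2),

$$V^\pi(u_{i,+1})+V^\pi(u_{i,-1})\le\Delta+\tfrac18,\qquad V^\pi(b_j)\le\gamma\Delta.\tag{3}$$

At a clause state, each literal action has $Q^b\ge-\theta$, while $V^b(b_j)\le(3\theta-1/8)/4<-\theta$. All literal actions therefore have positive advantage. Consider the list that picks a true literal in every clause and uses Lemma 2(1) in every gadget. Its value is at most $\rho^+$, and it attains equality throughout (3).

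If $\pi$ opens no literal of some clause $j$, then $V^\pi(b_j)\le\gamma/8$. Together with (3), this gives

$$\mathrm{Reg}(\pi)\ge\frac{\gamma^2g}{2J}\ge\frac1{40M}>\frac\eta{9M},$$

contradicting (2). So $\pi$ opens a literal in every clause and never opens both literals of a variable. Set $y_i=+1$ if $\pi$ opens $u_{i,+1}$, and $y_i=-1$ otherwise. Then $y$ satisfies the formula. On data from $\mathcal M_x$, this happens with probability at least $2/3-1/100$.

**Simulation.** The MDP $\mathcal M_0$ can be built from the formula alone. It has the same rewards and behavior policy as $\mathcal M_x$. Each trajectory takes DROP at most once, so the KL divergence between the two datasets is at most

$$200n\theta^2=\frac{38400\,MN\eta^2}{H^2}\le\frac1{50}.$$

Their total variation distance is at most $1/10$.

The reduction samples $n$ trajectories from $\mathcal M_0$, runs the algorithm, and accepts if the decoded $y$ satisfies the formula. It rejects if the total length of the data exceeds $400n$, which has probability at most $1/100$. Sampling the rational transition probabilities with fair bits adds at most $1/100$ in total variation. Since $H$, $N$ and $n$ are polynomial in $M$, the reduction runs in polynomial time.

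It never accepts an unsatisfiable formula. It accepts a satisfiable one with probability at least $2/3-1/10-3/100>1/2$. Hence 3-SAT is in RP, and NP = RP. ∎
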